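# What Root-n Estimation of the Distribution Function Implies for Density Estimation under Censoring and Truncation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine what a root-$n$ estimator of the distribution function guarantees about estimation of the density. The log-density on $[0,1]$ lies in a ball of the Besov space $\mathscr B_{\alpha pp'}$ with $\alpha>1/2$ and $p\ge2$. The observations are independent and come from an arbitrary known mechanism of censoring and truncation. Let $K_n$ be the minimax Kullback–Leibler risk for the density and $V_n$ the minimax mean integrated squared error for the distribution function. We show that $V_n=O(1/n)$ implies $\sum_nK_n^{1+1/\alpha}<\infty$. Conversely, every non-increasing sequence with this summability property is, up to a constant, a lower bound for $K_n$ under some interval censoring scheme whose product-limit estimator is root-$n$ consistent. The guaranteed exponent is therefore $\alpha/(\alpha+1)$ rather than $2\alpha/(2\alpha+1)$. For $2\le p,p'<\infty$ we also prove that $n^{-1}\sum_{m\le n}K_m^{1+1/\alpha}$ is at most a constant times $V_n$, and that this is attained up to constants at every sample size.

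*Key words:* Besov space, interval censoring, logspline, minimax lower bound, product-limit estimator, rate of convergence, truncation

## 1. Introduction

This paper finds the limits of a principle used in density estimation from incomplete data. Let $X$ be a lifetime with density $f$ and distribution function $F$, and let $\log f$ have smoothness $\alpha$. For left-truncated and right-censored data, Koo, Kooperberg & Park (1999) fitted a logspline density to the product-limit estimator of $F$. They obtained the Kullback–Leibler rate $n^{-2\alpha/(2\alpha+1)}$ of complete data, and attributed it to the fast convergence of the product-limit estimator. Their construction makes sense for any sampling mechanism that admits an estimator of $F$. One may therefore ask whether their theorem extends to all mechanisms under which $F$ is root-$n$ estimable, and if not, what takes its place.

Rates for logspline and related estimators with complete data are due to Stone (1990) and Barron & Sheu (1991). Marron & Padgett (1987) and Gijbels & Wang (1993) studied kernel smoothers of product-limit estimators. For current status data, neither $F(t)$ nor $f$ can be estimated at its usual rate; see Groeneboom *et al.* (2010).

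The closest earlier results concern deconvolution. If the characteristic function of the error decays polynomially with exponent in $(0,1/2)$, then $F(t)$ is root-$n$ estimable (Hall & Lahiri, 2008; Dattner *et al.*, 2011), although the density rate is slower than for direct data (Fan, 1991). Thus the principle is known to fail outside censoring. The only general positive result of which we are aware comes from bounding a derivative by interpolation, as in Yatracos (1989). In the notation of the abstract it reads $K_n^{1+1/\alpha}\le MV_n$.

Here it is shown that, for Besov indices $2\le p,p'<\infty$, every mechanism satisfies the stronger inequality

$$\frac1n\sum_{m=1}^nK_m^{1+1/\alpha}\le MV_n. \tag{1.1}$$

For a family of interval censoring schemes, (1.1) can be reversed. Throughout the Besov range of Koo *et al.* (1999), we obtain an exact criterion: a non-increasing sequence $r_n$ bounds $K_n$ from below, up to a constant, for some mechanism with $V_n=O(1/n)$ if and only if $\sum r_n^{1+1/\alpha}<\infty$. For $\alpha=2$ the complete-data rate is $n^{-4/5}$. Root-$n$ estimability is then compatible with the minimax rate $(n\log^bn)^{-2/3}$ for each $b>1$, but not for $b=1$.

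The idea behind (1.1) is that an optimal estimator of $F$ can be replaced by a sample mean. The variance of that mean splits over resolution levels, and the part at each level bounds the sample size needed to resolve the density there.

Section 2 contains definitions and a bound for logspline densities. The general results are in section 3 and the extremal examples in section 4. Section 5 gives the proofs.

## 2. Logspline densities and sampling mechanisms

Let $\mathscr T=[0,1]$. Throughout, we assume that

(A) $\alpha>1/2$, $\ 2\le p\le\infty$ and $1\le p'\le\infty$.

Fix an integer $q>\max(\alpha,1)$ and a radius $M_0>0$, and put $\beta=2\alpha+2$. The positive constants $M,c,M_1,\ldots$ depend only on these parameters and on a lower bound for the probability $\pi$ of section 2.2, unless stated otherwise. The values of $M$ and $c$ may change from line to line.

### 2.1. Besov balls and logspline densities

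Write $\mathscr B=\mathscr B_{\alpha pp'}$. Its norm $\|h\|_{\mathscr B}$ is $\|h\|_p$ plus the $L_{p'}(dt/t)$ norm of $t^{-\alpha}\omega_q(h,t)_p$, where $\omega_q$ is the modulus of smoothness. Let $\mathscr F$ be the set of densities on $\mathscr T$ with $\|\log f\|_{\mathscr B}\le M_0$, and let $P$ be the law with density $f$. Set

$$D(f\|g)=\int f\log(f/g),\qquad Uh(t)=\int_0^th.$$

Let $\mathscr D_j$ be the partition of $\mathscr T$ into $2^j$ equal cells. Let $\mathscr S_j$ and $\mathscr S_j^+$ be the spline spaces of orders $q$ and $q+1$ on this partition. We use four standard facts. See Runst & Sickel (1996, ch. 5) for (B1), DeVore & Popov (1988) and DeVore & Lorentz (1993) for (B2) and (B3), and Ledoux & Talagrand (1991, ch. 9) for type.

**(B1)** We have $\|h\|_\infty\le M\|h\|_{\mathscr B}$. If $\Phi$ is smooth and $\Phi(0)=0$, then $\|\Phi\circ h\|_{\mathscr B}/\|h\|_{\mathscr B}$ is bounded on bounded subsets of $\mathscr B$. Hence $c\le f\le M$ and $\|f\|_{\mathscr B}\le M$ on $\mathscr F$. Also, $1+u\in\mathscr F$ whenever $\int u=0$ and $\|u\|_{\mathscr B}\le c$.

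**(B2)** The $L_2$ distance from $h$ to $\mathscr S_j$ is at most $M2^{-\alpha j}\|h\|_{\mathscr B}$, and that from $Uh$ to $\mathscr S_j^+$ is at most $M2^{-(\alpha+1)j}\|h\|_{\mathscr B}$. Continuous piecewise polynomials $s$ of degree at most $q$ on $\mathscr D_j$ satisfy $\|s\|_\infty\le M2^{j/2}\|s\|_2$ and $\|s'\|_2\le M2^j\|s\|_2$.

**(B3)** Fix a smooth $\phi\ne0$ supported in $(0,1)$, with $\int\phi=0$ and $|\phi|\le1$. If $I\in\mathscr D_j$ has left endpoint $k2^{-j}$, put $\phi_I(x)=\phi(2^jx-k)$. Then $\|\sum_{I\in\mathscr D_j}a_I\phi_I\|_{\mathscr B}\le M2^{j(\alpha-1/p)}|a|_p$.

**(B4)** A normed space has *type 2* if, for some $\tau$, $E\|\sum\xi_ku_k\|^2\le\tau^2\sum\|u_k\|^2$ for all finite families $(u_k)$ and independent standard normal $\xi_k$. Hilbert spaces have type 2. So does $\mathscr B$ when $2\le p,p'<\infty$, since it is isomorphic to a subspace of $\ell_{p'}(\ell_p)$.

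We also use that $D(f\|g)\le M\|f-g\|_2^2$ when $g\ge c$.

Given a probability measure $\hat P$ on $\mathscr T$, let $\hat s$ maximize

$$l(s)=\int s\,d\hat P-\log\int e^s,\qquad s\in\mathscr S_j.$$

Following Koo *et al.* (1999), we call $\hat f=e^{\hat s}/\int e^{\hat s}$ the maximum incomplete likelihood estimator (MILE). The next lemma is a version of the argument of Barron & Sheu (1991).

**Lemma 1**
*Let $f\in\mathscr F$, and put*

$$e_j=\sup\Big\{\int s\,d(\hat P-P):s\in\mathscr S_j,\ \|s\|_2\le1\Big\},\qquad\eta=e_j+2^{-\alpha j}.$$

*If $2^{j/2}\eta\le c$, then the MILE exists and $D(f\|\hat f)\le M\eta^2$.*

*Proof.* Let $s_0$ be the $L_2$ projection of $\log f$ on $\mathscr S_j$. Telescoping and (B2) give $\|s_0\|_\infty\le M\sum_i2^{i/2-\alpha i}\le M$. Hence the density proportional to $e^{s_0}$ is within $M2^{-\alpha j}$ of $f$ in $L_2$. For $s\in\mathscr S_j$ with $\int s=0$ and $\|s\|_\infty\le1$, Taylor's formula gives

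$$l(s_0+s)-l(s_0)\le M\eta\|s\|_2-c\|s\|_2^2.$$

The right side is negative when $\|s\|_2$ equals a large constant times $\eta$. On that sphere $\|s\|_\infty\le1$, by (B2) and the hypothesis. By concavity a maximizer lies inside the sphere. Thus $\hat s$ is bounded and within $M\eta$ of $\log f$ in $L_2$, which proves the lemma.

### 2.2. Sampling mechanisms

A *mechanism* is a sub-probability kernel $Q(dy|x)$ from $\mathscr T$ to a measurable space $\mathscr Y$. A case with $X=x$ is truncated with probability $1-Q(\mathscr Y|x)$, and otherwise yields a record $Y$. We require only that $\pi=\int Q(\mathscr Y|x)\,dx>0$. The data are $n$ independent records with law

$$P_f(dy)=\frac{\int Q(dy|x)f(x)\,dx}{\int Q(\mathscr Y|x)f(x)\,dx}.$$

This covers censoring and truncation of any kind, as well as measurement error. Lifetimes that fall outside $\mathscr T$ with a fixed probability and a fixed law are included by mixing their records into $Q$. In that case $f$ is the conditional density on $\mathscr T$, as in Koo *et al.* (1999). Define

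$$K_n=\inf_{\hat f}\sup_{f\in\mathscr F}E_fD(f\|\hat f),\qquad V_n=\inf_{\hat F}\sup_{f\in\mathscr F}E_f\|\hat F-F\|_2^2.$$

The infima are over all estimators, which may depend on $Q$, and $\hat f$ must be a density.

### 2.3. Dyadic censoring and its product-limit estimator

Let $L\in\{0,1,\ldots,\infty\}$ be independent of $X$, with $w_j=\Pr(L>j)>0$ for all $j$. Under *dyadic censoring* the record consists of $L$ and the first $L$ binary digits of $X$. For finite $L$ this is interval censoring with inspections at the multiples of $2^{-L}$. Put

$$\sigma_j^2=\frac{2^{-j}}{w_j},\qquad n_j=2^{\beta j}\sigma_j^2=\frac{2^{(2\alpha+1)j}}{w_j}.$$

Suppose that $L<\infty$ almost surely. A cell $I\in\mathscr D_i$ has halves $I^-$ and $I^+$. Its risk set consists of the $N_I$ cases with $L>i$ and $X\in I$. Let $\hat\lambda_I$ be the fraction of these that fall in $I^-$, with $\hat\lambda_I=1/2$ if $N_I=0$. The *product-limit estimator* $\hat P$, with distribution function $\hat F$, is defined by

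$$\hat P(\mathscr T)=1,\qquad\hat P(I^-)=\hat P(I)\hat\lambda_I,\qquad\hat P(I^+)=\hat P(I)(1-\hat\lambda_I).$$

The likelihood is a product of binomial factors in the parameters $\lambda_I=P(I^-|I)$. Hence $\hat P$ is a non-parametric maximum likelihood estimator in the sense of Turnbull (1976). It does not use the law of $L$.

## 3. Asymptotic results

Theorem 1 bounds the density risks at all sample sizes simultaneously.

**Theorem 1**
*Suppose that (A) holds, and consider any mechanism.*

*(i) If $2\le p,p'<\infty$, then (1.1) holds for every $n\ge1$.*

*(ii) For all $p,p'$ allowed by (A),*

$$\sum_{m=1}^\infty K_m^{1+1/\alpha}\le M\liminf_{n\to\infty}nV_n.$$

Since $K_n$ is non-increasing, $V_n=O(1/n)$ implies that

$$K_n=o(n^{-\alpha/(\alpha+1)})\qquad\text{and}\qquad\liminf_n\,(n\log n)^{\alpha/(\alpha+1)}K_n=0.$$

Theorem 2 shows that no bound stronger than summability is available.

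**Theorem 2**
*Suppose that (A) holds. For a non-increasing positive sequence $r_n$, the following are equivalent.*

*(a) $\sum_nr_n^{1+1/\alpha}<\infty$.*

*(b) Some mechanism has $V_n=O(1/n)$ and $\inf_nK_n/r_n>0$.*

*(c) Some dyadic censoring scheme with $L<\infty$ has $\inf_nK_n/r_n>0$, while its product-limit estimator satisfies*

$$\sup_{f\in\mathscr F}\sup_{t\in\mathscr T}E_f\{\hat F(t)-F(t)\}^2=O(1/n).$$

*If $p=2$, the mechanism in (b) can also be taken to be independent right-censoring.*

The complete-data rate requires the records to carry some exact information.

**Theorem 3**
*Suppose that (A) holds and that, for uniform $f$, the conditional law of $X$ given the record $Y$ is almost surely free of atoms. Then $n^{2\alpha/(2\alpha+1)}K_n\to\infty$.*

*Remark 1.* These results do not contradict th. 3 of Koo *et al.* (1999). Its proof uses more than the rate of the product-limit estimator: it represents that estimator as a weighted empirical measure of exactly observed lifetimes, with weights of order $1/n$. In the right-censoring example of theorem 2, the probability of being at risk tends to zero at the right endpoint, which their condition (A2) excludes.

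*Remark 2.* We do not know whether theorem 1(i) holds for the remaining values of $p$ and $p'$. Also, the criterion in theorem 2 concerns root-$n$ consistency in mean square. For the supremum norm, example 2 below gives the same exponent $\alpha/(\alpha+1)$, but we do not determine the critical power of the logarithm.

## 4. Examples

Every dyadic censoring scheme is extremal for (1.1).

**Theorem 4**
*Suppose that (A) holds. Under dyadic censoring, let $j(n)=\min\{j\ge0:n_j\ge n\}$. Then*

$$c\,2^{-2\alpha j(n)}\le K_n\le M2^{-2\alpha j(n)}\qquad\text{and}\qquad V_n\le\frac Mn\sum_{m=1}^nK_m^{1+1/\alpha}.$$

*The constants do not depend on $n$ or on the law of $L$.*

The next theorem concerns the product-limit estimator and the MILE based on it. In (ii) and (iii) the bounds are uniform over $\mathscr F$, and the constants may depend on the law of $L$.

**Theorem 5**
*Suppose that (A) holds, and consider dyadic censoring with $L<\infty$.*

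*(i) For $f\in\mathscr F$ and $t\in\mathscr T$, $\ E_f\{\hat F(t)-F(t)\}^2\le Mn^{-1}\sum_j\sigma_j^2$.*

*(ii) If $\sigma_j^2=O(j^{-b})$ for some $b>2$, then $\|\hat F-F\|_\infty=O_P(n^{-1/2})$.*

*(iii) If $w_i=2^{-\gamma i}$ with $0<\gamma<1$, and $2^j\asymp n^{1/(2\alpha+1+\gamma)}$, then the MILE exists with probability tending to one and $D(f\|\hat f)=O_P(n^{-2\alpha/(2\alpha+1+\gamma)})$.*

*Example 1.* Let $w_j=2^{-\gamma j}$ with $0<\gamma<1$. The product-limit estimator is uniformly root-$n$ consistent, yet $K_n\asymp n^{-2\alpha/(2\alpha+1+\gamma)}$. The MILE attains this rate in probability. Every exponent strictly between $\alpha/(\alpha+1)$ and $2\alpha/(2\alpha+1)$ occurs in this way.

*Example 2.* Let $w_j=\min\{1,2^{-j}(j+1)^b\}$ with $b\ge0$. Then

$$K_n\asymp(n\log^bn)^{-\alpha/(\alpha+1)}.$$

The product-limit estimator is root-$n$ consistent in mean square if $b>1$, and in the supremum norm if $b>2$. If $b\le1$, no mechanism with this density rate has $V_n=O(1/n)$. For $b=0$ and $2\le p,p'<\infty$, theorems 1 and 4 give $V_n\asymp n^{-1}\log n$. The interpolation bound misses this logarithm.

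## 5. Proof of asymptotic results

### 5.1. The general inequality

Let $E_1$ denote expectation when $(X,Y)$ has law $Q(dy|x)\,dx/\pi$, and let $\mu$ be the corresponding law of $Y$. Put

$$\bar u=E_1u(X),\qquad Au=E_1\{u(X)|Y\}-\bar u.$$

Both $\bar u^2$ and $E_1(Au)^2$ are at most $\|u\|_2^2/\pi$. Truncation makes $P_f$ non-linear in $f$, but it is affine in $v=v_f=(f-1)/\bar f$. Indeed,

$$\frac{dP_f}{d\mu}=\frac{E_1\{f(X)|Y\}}{\bar f}=1+Av,\qquad f=1+\frac v{1-\bar v},\qquad\int v=0. \tag{5.1}$$

By (B1), $\|v_f\|_{\mathscr B}\le M$ and $dP_f/d\mu\le M$ on $\mathscr F$. Moreover, $f\mapsto v_f$ is bi-Lipschitz on $\mathscr F$ for the $L_2$ distance.

For a square integrable function $\chi$ of $Y$ with values in $L_2(\mathscr T)$, define the bias operator

$$\Lambda_\chi v=E_1(\chi\,Av)-Uv.$$

Lemma 2 constructs a good $\chi$ by duality. For scalar functionals, related arguments appear in van der Vaart (1991) and Polyanskiy & Wu (2019). Juditsky & Nemirovski (2018) used Gaussian priors to prove near-optimality of linear estimators in Gaussian models. For the role of type 2 in such models, see Neykov (2025).

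**Lemma 2**
*Let $\mathbb B$ be a space of type 2 that is continuously embedded in $\mathscr B$. For each $n$ there is a $\chi$ with $E_1\chi=0$ such that*

$$E_1\|\chi\|_2^2\le MnV_n\qquad\text{and}\qquad\|\Lambda_\chi v\|_2^2\le MV_n\|v\|_{\mathbb B}^2$$

*for all $v\in\mathbb B$ with $\int v=0$. Here $M$ may depend on $\mathbb B$.*

*Proof.* By (B1), there is an $a>0$ such that $\int v=0$ and $\|v\|_{\mathbb B}\le a$ imply $\|v\|_\infty\le1/4$ and $1+v/(1-\bar v)\in\mathscr F$. Let $\tau$ be the type 2 constant, and put $\varepsilon=a/(2\tau)$.

Take functions $v_1,\ldots,v_d$ in the unit ball of $\mathbb B$, each with integral zero, and probability weights $\omega_1,\ldots,\omega_d$. Set $u_k=\varepsilon\sqrt{\omega_k}\,v_k$ and $v_\theta=\sum\theta_ku_k$ for $\theta\in\mathbb R^d$. If $\xi$ is standard normal in $\mathbb R^d$, then

$$E\|v_\xi\|_{\mathbb B}^2\le a^2/4,\qquad\|v_h\|_{\mathbb B}=\|E\langle\xi,h\rangle v_\xi\|_{\mathbb B}\le a|h|/2. \tag{5.2}$$

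An orthogonal transformation of $(u_1,\ldots,u_d)$ preserves (5.2) and $\sum_k\|\Lambda_\chi u_k\|_2^2$. We apply one that makes the $Au_k$ orthogonal in $L_2(\mu)$, and write $\nu_k=E_1(Au_k)^2$.

Define

$$g_0(\theta)=(1-\|v_\theta\|_{\mathbb B}/a)_+,\qquad g(\theta)=(1-\bar v_\theta)g_0(\theta),\qquad Z=Eg(\xi)^2.$$

By (5.2), $g$ is bounded and Lipschitz with absolute constants, and $Z\ge9/64$. Give $\theta$ the prior with density $g^2/Z$ relative to the standard normal law. Through (5.1), this prior is carried by $\mathscr F$. Its Fisher information in the direction $h$ is

$$Z^{-1}E\{2\partial_hg(\xi)-g(\xi)\langle\xi,h\rangle\}^2\le M|h|^2.$$

On its support $1+Av_\theta\ge1/2$. Hence the information of one record in the direction $h$ is at most $2\sum\nu_kh_k^2$.

Fix $t$. The target $F(t)$ equals $\Psi(\theta)=t+Uv_\theta(t)/(1-\bar v_\theta)$. The prior mean of $\partial_h\Psi$ is

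$$Z^{-1}E\big[g_0(\xi)^2\{(1-\bar v_\xi)Uv_h(t)+\bar v_hUv_\xi(t)\}\big]=Z^{-1}E\{g_0(\xi)^2\}\,Uv_h(t),$$

because $g_0$ is even. The factor in front of $Uv_h(t)$ is at least $16/25$.

The van Trees inequality (Gill & Levit, 1995) bounds the Bayes quadratic risk from below by the square of this mean divided by the sum of the prior and average sample informations. Its integration by parts is valid here: the prior density is Lipschitz with Gaussian tails, and on its support $\Psi$ and the likelihood are smooth, bounded and have bounded derivatives. The Bayes risk for $F(t)$ is therefore at least

$$c\,\frac{\{\sum_kh_kUu_k(t)\}^2}{\sum_k(1+n\nu_k)h_k^2}.$$

Choosing $h_k=Uu_k(t)/(1+n\nu_k)$ and integrating over $t$, we get

$$\sum_k\frac{\|Uu_k\|_2^2}{1+n\nu_k}\le M_1V_n. \tag{5.3}$$

Now take

$$\chi(Y)=\sum_k\frac{n\,Au_k(Y)}{1+n\nu_k}\,Uu_k.$$

Then $\Lambda_\chi u_k=-Uu_k/(1+n\nu_k)$, and $\sum_k\|\Lambda_\chi u_k\|_2^2+n^{-1}E_1\|\chi\|_2^2$ equals the left side of (5.3). Thus $\chi$ belongs to

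$$\mathscr K=\{\chi:E_1\chi=0,\ E_1\|\chi\|_2^2\le M_1nV_n\}$$

and satisfies $\sum_k\omega_k\|\Lambda_\chi v_k\|_2^2\le M_1V_n/\varepsilon^2$.

The set $\mathscr K$ is convex and weakly compact. The last sum is convex and weakly lower semicontinuous in $\chi$, and it is linear in the finitely supported probability measure $\sum\omega_k\delta_{v_k}$. By the minimax theorem (Fan, 1953), a single $\chi\in\mathscr K$ satisfies the bound for all such measures. Taking point masses proves lemma 2.

*Proof of theorem 1.* For (i), take $\chi$ from lemma 2 with $\mathbb B=\mathscr B$. Let $\Pi_i$ be the orthogonal projection on $\mathscr S_i^+$. Put $\Delta_i=\Pi_i-\Pi_{i-1}$, with $\Pi_{-1}=0$, and

$$\rho_j=\sum_{i\le j}2^{i-j}E_1\|\Delta_i\chi\|_2^2.$$

By orthogonality,

$$\sum_j\rho_j\le2E_1\|\chi\|_2^2\le MnV_n. \tag{5.4}$$

Given $m$ records, let $\bar\chi$ be the average of the $\chi(Y_l)$, and estimate $v=v_f$ by $\hat v=(\Pi_j\bar\chi)'$. By (5.1), $E_f\bar\chi=Uv+\Lambda_\chi v$. By (B2),

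$$\|v-(\Pi_jUv)'\|_2\le\sum_{i>j}\|(\Delta_iUv)'\|_2\le M2^{-\alpha j},\qquad\|(\Pi_j\Lambda_\chi v)'\|_2^2\le M4^jV_n.$$

Write $W=\bar\chi-E_f\bar\chi$. Using (B2), the Cauchy–Schwarz inequality and $dP_f/d\mu\le M$, we obtain

$$E_f\|(\Pi_jW)'\|_2^2\le ME_f\Big(\sum_{i\le j}2^i\|\Delta_iW\|_2\Big)^2\le M2^j\sum_{i\le j}2^iE_f\|\Delta_iW\|_2^2\le\frac{M4^j\rho_j}m.$$

Choose $\hat f$ from a countable $L_2$-dense subset of $\mathscr F$ so that $\|v_{\hat f}-\hat v\|_2$ is within $2^{-\alpha j}$ of its infimum. The bi-Lipschitz property gives

$$K_m\le M_2\big(2^{-2\alpha j}+4^jV_n+4^j\rho_j/m\big)\qquad\text{for all }j\ge0,\ m\ge1. \tag{5.5}$$

Enlarge $M_2$ so that $K_1\le3M_2$. Call $m$ *$j$-bad* if $K_m>3M_22^{-2\alpha j}$. Considering the least $j$ for which $m$ is $j$-bad, and using $2\alpha(1+1/\alpha)=\beta$, we see that

$$K_m^{1+1/\alpha}\le M\sum_{j\ge1}2^{-\beta j}\,1(m\text{ is }j\text{-bad}).$$

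If $2^{-\beta j}\ge V_n$, then (5.5) shows that every $j$-bad $m$ is less than $2^{\beta j}\rho_j$. For the other $j$ we bound the number of $j$-bad $m\le n$ by $n$. Hence

$$\sum_{m\le n}K_m^{1+1/\alpha}\le M\sum_j\rho_j+Mn\sum_{j:\,2^{-\beta j}<V_n}2^{-\beta j}\le MnV_n,$$

by (5.4). This proves (i).

For (ii), suppose that $V_*=\liminf nV_n$ is finite. Apply lemma 2 with the Hilbert space $\mathbb B=W_2^{q+1}$, which embeds in $\mathscr B$, along a subsequence on which $nV_n\to V_*$. The resulting functions are bounded in norm, so a further subsequence has a weak limit $\chi$. It satisfies $E_1\chi=0$ and $E_1\|\chi\|_2^2\le MV_*$.

Since $V_n\to0$ along the subsequence, $\Lambda_\chi v=0$ for every $v\in W_2^{q+1}$ with integral zero. By continuity this holds for every $v\in L_2$ with integral zero. Thus (5.5) holds without the term $4^jV_n$, and $\sum\rho_j\le MV_*$. The same counting argument completes the proof of theorem 1.

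### 5.2. Minimax rates

**Lemma 3**
*Put $\kappa_I=E_1[E_1\{\phi_I(X)|Y\}^2]$ and $\kappa(j)=\sum_{I\in\mathscr D_j}\kappa_I$. If $n\kappa(j)\le2^{(2\alpha+1)j}$, then $K_n\ge c2^{-2\alpha j}$.*

*Proof.* Consider the densities $1+\delta\sum_{I\in\mathscr D_j}\epsilon_I\phi_I$, where $\epsilon_I=\pm1$ and $\delta=c_02^{-\alpha j}$. For small $c_0\le1/2$ they lie in $\mathscr F$, by (B1) and (B3).

Changing $\epsilon_I$ changes the numerator of the ratio in (5.1) by $\pm2\delta E_1\{\phi_I(X)|Y\}$ and its denominator by $\pm2\delta\bar\phi_I$. Both stay in $[1/2,3/2]$, and $\bar\phi_I^2\le\kappa_I$. The Kullback–Leibler distance between the two laws of the sample is therefore at most $Mn\delta^2\kappa_I$.

At least half of the cells have $\kappa_I\le2^{1-j}\kappa(j)$. For these cells the distance is at most $2Mc_0^2$, which is at most $1/2$ for small $c_0$.

The loss $D(f\|\hat f)$ dominates $\int(\sqrt f-\sqrt{\hat f})^2$, which is additive over cells. On each cell the two alternatives are at least $c\delta^22^{-j}$ apart in this loss. Assouad's argument (Tsybakov, 2009, sec. 2.7), applied to the cells just selected, gives $K_n\ge c\delta^2$.

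*Proof of theorem 3.* We have $\kappa(j)\le E_1\sum_{I\in\mathscr D_j}\Pr(X\in I|Y)^2$. This tends to zero by dominated convergence, as the conditional law has no atoms. Fix $R>1$, and let $j$ be the least integer with $2^{(2\alpha+1)j}\ge n/R$. For large $n$, lemma 3 gives $K_n\ge c(R/n)^{2\alpha/(2\alpha+1)}$. Since $R$ is arbitrary, theorem 3 follows.

*Proof of theorem 4.* If $L\le j$, then $E_1\{\phi_I(X)|Y\}=0$ for all $I\in\mathscr D_j$. If $L>j$, at most one of these conditional expectations is non-zero. Thus $\kappa(j)\le w_j$, and lemma 3 gives

$$K_m\ge c2^{-2\alpha j}\qquad\text{whenever }m\le n_j. \tag{5.6}$$

This is the required lower bound. As the $n_i$ are increasing and at least 1, it also yields

$$\sum_{m\le n}K_m^{1+1/\alpha}\ge c\sum_{m\le n}\ \sum_{i:\,n_i\ge m}2^{-\beta i}\ge c\sum_i2^{-\beta i}\min(n_i,n). \tag{5.7}$$

For the upper bounds let $j=j(n)$, and let $j_0$ be the least integer with $2^{j_0}\ge q$. If $j<j_0$, they follow from (5.6) and the boundedness of $K_n$ and $V_n$. Assume that $j\ge j_0$, and let $H_j$ denote averaging over the cells of $\mathscr D_j$.

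A polynomial of degree less than $q$ vanishes if it has mean zero on $q$ disjoint intervals. By scaling, $\|s\|_2\le M\|H_js\|_2$ for $s\in\mathscr S_{j-j_0}$. With (B2) this gives

$$\|u\|_2\le M\big(\|H_ju\|_2+2^{-\alpha j}\|u\|_{\mathscr B}\big). \tag{5.8}$$

Since $\|U(u-H_ju)\|_2\le2^{-j}\|u\|_2$ and $\|H_ju\|_2\le M2^j\|UH_ju\|_2$, it follows that

$$\|Uu\|_2\le M\big(\|UH_ju\|_2+2^{-(\alpha+1)j}\|u\|_{\mathscr B}\big). \tag{5.9}$$

Let $h_I$ be the $L_2$-normalized Haar function on $I$. Let $\hat g$ be the sample average of the observable random function

$$1+\sum_{i<j}\frac{1(L>i)}{w_i}\sum_{I\in\mathscr D_i}h_I(X)\,h_I.$$

Then $E_f\hat g=H_jf$. For uniform $f$ the random coefficients of the $h_I$ are orthogonal, with second moments $1/w_i$. Under $f\in\mathscr F$, the second moment of any linear combination of them is at most $M$ times as large. Also $\|Uh_I\|_2^2\le4^{-i}$ for $I\in\mathscr D_i$. Using $n>n_{j-1}$, we get

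$$E_f\|\hat g-H_jf\|_2^2\le\frac{M2^j}{nw_{j-1}}\le M2^{-2\alpha j},\qquad E_f\|U(\hat g-H_jf)\|_2^2\le\frac Mn\sum_{i<j}\sigma_i^2.$$

Choose $\hat f\in\mathscr F$ to nearly minimize $\|\hat g-H_j\hat f\|_2$. Applying (5.8) to $\hat f-f$ gives $K_n\le M2^{-2\alpha j}$. Nearly minimizing $\|U(\hat g-H_j\hat f)\|_2$ instead, and applying (5.9), gives

$$V_n\le M\Big(\frac1n\sum_{i<j}\sigma_i^2+2^{-\beta j}\Big)\le\frac Mn\sum_i2^{-\beta i}\min(n_i,n).$$

Together with (5.7), this proves theorem 4.

### 5.3. The product-limit estimator

**Lemma 4**
*Under dyadic censoring with $L<\infty$, for every $f\in\mathscr F$ and every interval $S$ of length at most $h$,*

$$E_f\{\hat P(S)-P(S)\}^2\le\frac Mn\sum_i\sigma_i^2\min(1,2^ih)^2.$$

*Proof.* Define $\tilde P$ like $\hat P$, using $\tilde\lambda_I=\hat\lambda_I$ if $N_I>0$ and $\tilde\lambda_I=\lambda_I$ if $N_I=0$. Let $\mathscr G_i$ be generated by the values of $\min(L,i+1)$ and the first $i$ digits of $X$ for all cases. For $I\in\mathscr D_i$, both $\tilde P(I)$ and $N_I$ are $\mathscr G_i$-measurable. We claim that

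$$E_f\frac{\tilde P(I)^2}{N_I+1}\le\frac{P(I)}{(n+1)w_i}\le\frac{M\sigma_i^2}n. \tag{5.10}$$

A binomial variable $B$ with parameters $(z,r)$ satisfies $E(B+1)^{-1}\le\{(z+1)r\}^{-1}$. This proves the claim for $i=0$.

For the induction step put $r=w_{i+1}/w_i$ and $N=N_I$. Given $\mathscr G_i$, the count $Z=N\tilde\lambda_I$ is binomial $(N,\lambda_I)$. Given also $Z$, the count $N_{I^-}$ is binomial $(Z,r)$. If $N\ge1$, the inequality $Z^2/(Z+1)\le ZN/(N+1)$ gives

$$E_f\Big(\frac{\tilde\lambda_I^2}{N_{I^-}+1}\,\Big|\,\mathscr G_i\Big)\le\frac1{rN^2}E_f\Big(\frac{Z^2}{Z+1}\,\Big|\,\mathscr G_i\Big)\le\frac{\lambda_I}{r(N+1)}.$$

If $N=0$, the left side is $\lambda_I^2$ and the final bound still holds. The half $I^+$ is treated in the same way, so (5.10) follows.

Replacing the $\lambda_I$ by the $\tilde\lambda_I$ one level at a time gives

$$\tilde P(S)-P(S)=\sum_i\sum_{I\in\mathscr D_i}\tilde P(I)(\tilde\lambda_I-\lambda_I)\{P(S|I^-)-P(S|I^+)\}. \tag{5.11}$$

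Almost surely only finitely many terms are non-zero. The inner sums are martingale differences, and the conditional variance of $\tilde\lambda_I$ is at most $1/(N_I+1)$. The factor in braces is at most $M\min(1,2^ih)$ in absolute value. It vanishes unless $I$ has an endpoint of $S$ in its interior, which happens for at most two cells at each level. By (5.10) and Fatou's lemma, $\tilde P$ satisfies the asserted bound.

The maximal cells with $N_I=0$ partition $\mathscr T$, and $\hat P$ and $\tilde P$ give each of them the same mass. Within such a cell, $\hat P$ is uniform and $\tilde P$ is proportional to $P$. Only the at most two such cells containing an endpoint of $S$ contribute to $\hat P(S)-\tilde P(S)$. A cell $I\in\mathscr D_i$ contributes at most $M\tilde P(I)\min(1,2^ih)$. Since $1(N_I=0)\le1/(N_I+1)$, another application of (5.10) proves lemma 4.

*Proof of theorem 5.* Part (i) is lemma 4 with $h=1$.

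For (ii), let $k$ be the largest integer with $nw_k2^{-k}\ge\log^2n$. Then $2^k\le n$ and $4^{-(k+1)}<\sigma_{k+1}^2n^{-1}\log^2n$. The second inequality first gives $k\ge c\log n$, and then, as $b>2$, gives $2^{-k}=o(n^{-1/2})$.

For $I\in\mathscr D_i$ with $i\le k$ we have $E_fN_I\ge c2^{k-i}\log^2n$. There are at most $2n$ such cells. By the inequalities of Chernoff and Hoeffding, with probability tending to one they all satisfy

$$N_I\ge\tfrac12E_fN_I,\qquad|\hat\lambda_I-\lambda_I|\le\Big(\frac{\log n}{N_I}\Big)^{1/2}\le\frac{M2^{(i-k)/2}}{\sqrt{\log n}}.$$

Call this event $\Omega_n$. The $\lambda_I$ are bounded away from 0 and 1. Hence, for large $n$, all these cells satisfy $\hat P(I)=\tilde P(I)\le2P(I)$ on $\Omega_n$.

In (5.11) take $S=[0,t]$, and multiply the term for $I$ by the $\mathscr G_i$-measurable indicator of $\{N_I\ge E_fN_I/2,\ \tilde P(I)\le2P(I)\}$. Denote the resulting sum at level $i$ by $\zeta_i(t)$. Given $\mathscr G_i$, it is centred and sub-Gaussian with variance factor at most $M\sigma_i^2/n$.

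For $r\ge0$, sum the $\zeta_i(t)$ over those $i<k$ with $2^r\le i+1<2^{r+1}$. This block sum is sub-Gaussian with variance factor at most $M2^{r(1-b)}/n$. It is continuous in $t$ and affine in $F(t)$ on each cell of level $2^{r+1}$. Its largest absolute value is therefore attained at one of $2^{2^{r+1}}+1$ fixed points, and has expectation at most $M2^{r(1-b/2)}n^{-1/2}$. Summing over $r$ gives

$$E_f\Big\|\sum_{i<k}\zeta_i\Big\|_\infty\le Mn^{-1/2}.$$

On $\Omega_n$ we have $\hat F-F=\sum_{i<k}\zeta_i$ at all multiples of $2^{-k}$. Between these points, monotonicity adds at most $M2^{-k}$ to the error. This proves (ii).

For (iii), the bound of lemma 4 is at most $Mh^{1-\gamma}/n$. Each B-spline $B_{j,k}$ of $\mathscr S_j$ takes values in $[0,1]$, and its sets $\{B_{j,k}>y\}$, $0<y<1$, are intervals of length at most $q2^{-j}$. Integrating over $y$ and using Jensen's inequality gives

$$E_f\Big\{\int B_{j,k}\,d(\hat P-P)\Big\}^2\le\frac{M2^{-j(1-\gamma)}}n.$$

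The B-splines satisfy $\sum_k\theta_k^2\le M2^j\|\sum_k\theta_kB_{j,k}\|_2^2$ (DeVore & Popov, 1988, lem. 4.2). Hence $E_fe_j^2\le M2^{j(1+\gamma)}/n=O(2^{-2\alpha j})$. Since $\alpha>1/2$, lemma 1 applies with probability tending to one. This completes the proof of theorem 5.

### 5.4. Prescribed rates

*Proof of theorem 2.* Clearly (c) implies (b), and (b) implies (a) by theorem 1(ii).

Assume (a), and rescale so that $r_1\le1$. Let $m_j$ be the number of $n$ with $r_n>2^{-2\alpha(j+1)}$. Interchanging sums gives

$$\sum_j2^{-\beta j}m_j\le M\sum_nr_n^{1+1/\alpha}<\infty. \tag{5.12}$$

For each $n$ there is a $j\ge0$ with $2^{-2\alpha(j+1)}<r_n\le2^{-2\alpha j}$, and then $n\le m_j$ by monotonicity. To obtain $K_n\ge cr_n$, it therefore suffices to arrange that

$$K_n\ge c2^{-2\alpha j}\qquad\text{whenever }n\le m_j. \tag{5.13}$$

Define a dyadic censoring scheme by

$$\frac1{w_j}=j+1+\sum_{i\le j}2^{-(2\alpha+1)i}m_i.$$

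The $w_j$ decrease to zero, so $L<\infty$. We have $n_j\ge m_j$, so (5.13) follows from (5.6). Also

$$\sum_j\sigma_j^2=4+2\sum_i2^{-\beta i}m_i<\infty.$$

Theorem 5(i) now gives (c).

Finally, let $p=2$. Let the right-censoring time $C$ take values in $\{1-2^{-j}:j\ge0\}$, with $\Pr(C>1-2^{-j})=G_j$, where

$$\frac1{G_j}=j+1+\sum_{i\le j}2^{-2\alpha i}m_i.$$

Put $G(x)=\Pr(C\ge x)$. The sample average of $1\{X\le\min(t,C)\}/G(X)$ is unbiased for $F(t)$. Integrating its variance and using (5.12), we get

$$nV_n\le M\int_0^1\frac{1-x}{G(x)}\,dx\le M\sum_j\frac{4^{-j}}{G_j}<\infty.$$

Let $I$ be the last cell of $\mathscr D_j$. For small $c_0$, the two densities $1\pm c_02^{-j(\alpha-1/2)}\phi_I$ lie in $\mathscr F$, by (B1) and (B3). Their squared Hellinger distance is of order $c_0^22^{-2\alpha j}$.

Given $C\le1-2^{-j}$, the record has the same law under both densities. The Kullback–Leibler distance between the two laws of the sample is thus at most $Mc_0^2nG_j2^{-2\alpha j}$, which is at most $Mc_0^2$ when $n\le m_j$. Le Cam's two-point bound gives (5.13), and the proof of theorem 2 is complete.
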